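# How Many Task Vectors Can Be *Provably* Added? A Capacity Analysis of Deep Feature-Learning Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Task arithmetic edits a model by adding and subtracting the weight changes produced by fine-tuning. Its known guarantees cover one layer, rely on linearization, or leave an error that does not vanish with width. We analyze multi-head Transformers of width $n$ and any fixed depth, with all weight matrices trained for any fixed number of SGD steps at the feature-learning scale. Consider $K$ arbitrary tasks whose token spaces have correlation at most $\alpha$ and no common direction. If the MLP weights are centered across neurons, we prove that the sum of the task vectors reproduces every fine-tuned model, that it matches joint training, and that negation matches retraining without the forgotten tasks. The average error is of order $\alpha+\sqrt{K/n}$, up to logarithms of this quantity. The number of tasks can therefore grow linearly with the width, and in the worst case no way of merging the backbone does better by more than a logarithm. Without centering, or when the tokens share a common component, the capacity can be bounded independently of the width, whatever the coefficients. Finally, for arbitrary bounded pre-trained weights and a shared vocabulary, we give a modified fine-tuning rule whose task vectors add with error $O(\sqrt{K/n})$.

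## 1 Introduction

A task vector is the difference between a fine-tuned model and the model it started from. Ilharco et al. (2023) found that adding task vectors combines skills and that subtracting one removes a skill. This is surprising, because a deep network is far from linear in its weights. Ortiz-Jiménez et al. (2023) showed experimentally that linearity of fine-tuning does not account for the effect. They attributed it to *weight disentanglement*: each task vector changes the predictions only on its own domain.

Li et al. (2025) gave the first generalization guarantees for task arithmetic in a nonlinear Transformer. Their model has one layer and one head, each task is a binary classification determined by one pattern, and their addition and negation theorems concern two tasks. They leave more complex models open. Depth is the main difficulty. Each task vector changes the inputs on which all the others act in later layers, and training correlates the features with the weights. We study the following question.

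> *When does task arithmetic work in a deep Transformer that learns its features, and how many tasks can it combine?*

### 1.1 Major Contributions

1. **Addition, joint training and unlearning at any depth.** We prove that weakly correlated domains decouple under any bounded sequence of SGD steps and arithmetic edits (Theorem 1). No assumption is made on the labels or on the distribution inside a domain. Weight disentanglement follows, and so do two stronger statements: addition simulates joint training, and negation simulates retraining (Corollary 1).

2. **The capacity of task arithmetic and what limits it.** The guarantee allows a number of tasks proportional to the width, which is optimal up to a logarithm (Theorem 3). It requires an odd activation or the removal of one direction from each MLP matrix. Without this, the capacity can be constant (Theorem 2). For an ungated, uncentered MLP, the guarantee holds if and only if the activation is odd.

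3. **Arbitrary pre-trained weights and shared tokens.** We give a fine-tuning rule that cancels the features common to different tasks. Its task vectors add up to linear capacity for every bounded backbone, with no condition on how the tasks are related (Theorem 4).

The guarantees compare the edited model with a fine-tuned or retrained model, so they transfer whatever accuracy that model has. Depth and training length are fixed, and the constants grow very quickly with both.

### 1.2 Related Works

**Theory of task vectors.** The closest work is Li et al. (2025). Within their data model they also prove convergence of fine-tuning and treat strongly aligned or contradictory tasks, which Theorem 1 does not cover. Ortiz-Jiménez et al. (2023), Liu et al. (2026) and Sun and Raskutti (2026) obtain their theorems in the neural tangent kernel (NTK) regime. Zeng et al. (2025) bound the excess loss of convex combinations by a smoothness constant times the squared size of the task vectors. Zhou et al. (2025) show that addition agrees with joint training to first order in the step size. Here step sizes and coefficients are of order one, and the error vanishes with the width.

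**Feature learning in wide networks.** We use the maximal update scaling of Yang and Hu (2021), in the normalization of Yang et al. (2023). Writing training as a program of matrix and coordinatewise operations comes from the Tensor Programs framework. Its limit theorems, including the quantitative ones of Agazzi et al. (2026), concern a fixed number of vectors. Our programs contain order $n$ vectors. We bound their operator norms by Gaussian concentration, as Louart et al. (2018) do for untrained random features.

**Interference and centering.** Width is known to reduce forgetting in continual learning (Mirzadeh et al., 2022; Taheri et al., 2025). Li et al. (2026) trace failures of merging to the accumulation of shared spectral directions. Porrello et al. (2026) and Liu et al. (2026) reduce interference by regularization. Centering gradients, or their two factors, is an established optimization technique (Schraudolph, 1998; Yong et al., 2020). Our use of it is to obtain merging guarantees.

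## 2 Task Vector: Definition and Observations

### 2.1 Preliminaries

Let $f(X;\Psi)$ be the vector of logits on a prompt $X$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix.

**Definition 1 (Task vector).** If fine-tuning $\Psi^{(0)}$ on task $k$ returns $\Psi_k^*$, its task vector is $\Delta\Psi_k=\Psi_k^*-\Psi^{(0)}$.

Weight disentanglement asks that, on prompts $X$ of task $i$,

$$f\Big(X;\Psi^{(0)}+\sum_{j=1}^K\lambda_j\Delta\Psi_j\Big)\approx f\big(X;\Psi^{(0)}+\lambda_i\Delta\Psi_i\big).$$

By *capacity* we mean the number of tasks whose fine-tuned logits one merged model can approximately preserve.

### 2.2 Observations

A gradient step changes a weight matrix by outer products $\delta u^\top$, where $u$ is a forward feature and $\delta$ is a backward signal. When the merged matrix acts on a feature $v$ of task $i$, the other tasks contribute terms

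$$\sum_{j\ne i}\lambda_j\,\delta_j\langle u_j,v\rangle. \tag{1}$$

If all these vectors were independent and isotropic in $\mathbb R^n$, then (1) would have size $\sqrt{K/n}$. They are not independent, since they pass through the same matrices and joint training feeds each into the others.

> ***(Q1)*** *Do trained features of different tasks still behave like independent isotropic vectors?*

If the features share a nonzero mean, every overlap in (1) is of order one, and width does not help.

> ***(Q2)*** *Where does such a mean come from, and can it be removed?*

## 3 A Deep Dive into Task Vectors of Deep Transformers

### 3.1 Main Theoretical Insights

**P1. Weakly correlated domains decouple.** Each domain behaves as if the others had never been trained. This does not require the model to be linear in its weights.

**P2. Mean features limit the capacity.** A mean created by the activation or by a shared token component can reduce the capacity from order $n$ to a constant.

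**P3. Fine-tuning can cancel the mean.** It suffices to compare each batch with a copy whose task-specific embeddings have been resampled.

### 3.2 Problem Formulation

The **learning model** has width $n\ge2$, $L$ blocks and $H$ heads. Its parameters are an embedding $E\in\mathbb R^{n\times d}$ and a *backbone*, consisting of $n\times n$ matrices $W_Q,W_K,W_V,W_O,W_1,W_2,W_3$ in each block. Fix $\nu>0$ and let $\mathrm{RMS}(h)=h/\sqrt{\|h\|^2+\nu}$.

A prompt consists of input tokens $x_1,\dots,x_P$ and candidate output tokens $y_1,\dots,y_P$ in $\mathbb R^d$. Starting from $h_p=Ex_p$, each block applies two updates, with $z_p=\mathrm{RMS}(h_p)$ recomputed before each:

$$h_p\leftarrow h_p+W_O\sum_{a=1}^H\sum_s \operatorname{softmax}_s\big(\langle W_Kz_s,R^a_{sp}W_Qz_p\rangle\big)\,J_aW_Vz_s,$$

$$h_p\leftarrow h_p+W_3\Pi u_p,\qquad u_p=n^{-1/2}\chi\big(\sqrt n\,\Pi W_1z_p,\ \sqrt n\,\Pi W_2z_p\big).$$

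The logits are $\langle Ey_r,\mathrm{RMS}(h_p)\rangle$ for $p,r\in[P]$.

Here $J_a$ projects onto the coordinates of head $a$. The $R^a_{sp}$ are fixed matrices of bounded norm, which covers ordinary attention ($R^a_{sp}=J_a$) and rotary encodings. The sum over $s$ may be causally masked. The activation $\chi\in C^2(\mathbb R^2)$ acts entrywise, and it and its first two derivatives grow at most polynomially. Examples are $\mathrm{GELU}(a)$, $\tanh(a)$ and the SwiGLU unit $\mathrm{SiLU}(a)\,b$.

The MLP is *uncentered* if $\Pi=I$ and *centered* if $\Pi=I-\mathbf 1\mathbf 1^\top/n$. A centered model is an ordinary Transformer with weights $\Pi W_1,\Pi W_2,W_3\Pi$. Training it amounts to subtracting the average over MLP neurons from the initial weights and from each gradient.

A **loss** is a function of the logits of a batch of $B$ prompts. Its gradient in the logits is $C$-Lipschitz and has norm at most $C$ at zero. This includes cross-entropy, and squared loss with bounded targets. With this normalization, step sizes of order one give the maximal update scaling.

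Throughout, $C$ is a constant that may change between occurrences. It depends on $L,H,P,B,\nu,\chi$, the number of rounds $T$, and the constants in the hypotheses. It does not depend on $n$, $K$, $d$ or the data.

**Definition 2 (Domains).** Domain $k\in[K]$ is a subspace of $\mathbb R^d$ with orthogonal projection $\Gamma_k$. Its input and output tokens lie in this subspace and have norm at most $C$. We require

$$\Big\|\sum_{k}\Gamma_k\Big\|\le C. \tag{2}$$

Let $\Gamma_{-i}$ project onto the span of the other domains. The *correlation* of domain $i$ is $\alpha_i=\|\Gamma_{-i}\Gamma_i\|$.

Condition (2) excludes a direction common to many domains. It is automatic for bounded $K$. Disjoint vocabularies satisfy it with $\alpha_i=0$. For two lines, $\alpha_i$ is the absolute value of the pattern correlation of Li et al. (2025).

**Assumption 1 (Symmetry).** The initial entries of $E$ are independent $\mathcal N(0,1/n)$, and one of the following holds.

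- (A1) The MLP is centered, and the backbone has independent $\mathcal N(0,1/n)$ entries, independent of $E$.
- (A2) $\chi(-a,-b)=-\chi(a,b)$, and the backbone is either Gaussian as in (A1) or any fixed collection of matrices of norm at most $C$.

One definition describes pre-training, fine-tuning and editing together.

**Definition 3 (Protocol).** In round $t\le T$, each domain $k$ has a fixed batch with loss $\ell_{t,k}$, possibly zero. It computes $G_{t,k}=\nabla\ell_{t,k}(\Psi_{t,k})$ at

$$\Psi_{t,k}=\Psi^{\rm init}-\sum_{s<t}\Big(\sum_{j=1}^K a_{t,s,j}G_{s,j}+b_{t,s,k}G_{s,k}\Big). \tag{3}$$

The coefficients are fixed numbers in $[-C,C]$ and may differ between weight matrices. The *solo run* $\Psi^{\rm solo}_{t,i}$ is the same protocol, from the same initialization, with the losses of all domains other than $i$ set to zero.

The coefficients $a$ express joint training and merging, and the coefficients $b$ express separate fine-tuning. A test prompt is a batch whose gradient is never used.

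### 3.3 When do task addition and negation work in deep Transformers?

Let $\mathrm{err}_i$ be the maximum of

$$\min\big\{1,\ \|f(X;\Psi_{t,i})-f(X;\Psi^{\rm solo}_{t,i})\|\big\}$$

over the rounds $t$ and the prompts $X$ of domain $i$ in that round. Put $\varepsilon^2=K/n+\frac1K\sum_i\alpha_i^2$.

**Theorem 1 (Decoupling of domains).** *Under Assumption 1, every protocol on $K\le n$ domains satisfies the following.*

*(i) With probability at least $1-Cn^{-10}$, for all $i$,*
$$\mathrm{err}_i\le C\big(\alpha_i+\sqrt{K/n}\big)\log^Cn.$$

*(ii) On average over the domains,*
$$\frac1K\sum_i\mathbb E\,\mathrm{err}_i^2\le C\varepsilon^2\log^C(2+1/\varepsilon).$$

To apply the theorem, let $\Psi^{(0)}$ be pre-trained by a bounded number of SGD steps on a sum of losses from all $K$ domains. Fix a bounded sequence of fine-tuning batches for each domain. For $S\subseteq[K]$, let $\Psi_S^*$ be obtained from $\Psi^{(0)}$ by SGD on the sum of the fine-tuning losses over $k\in S$. All these runs use the same bounded step sizes, and $\Delta\Psi_k=\Psi^*_{\{k\}}-\Psi^{(0)}$.

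Fix any test prompt in each domain. Write $\Psi\approx\Psi'$ if the differences between the logits on these prompts, capped at one, obey (i) and (ii).

**Corollary 1 (Success of multi-task learning and unlearning).** *For fixed $|\lambda_j|\le C$ and $F\subseteq S\subseteq[K]$:*

*(a) $\Psi^{(0)}+\sum_j\lambda_j\Delta\Psi_j\approx\Psi^{(0)}+\lambda_i\Delta\Psi_i$ on domain $i$.*

*(b) $\Psi^{(0)}+\sum_{j\in S}\Delta\Psi_j\approx\Psi_S^*$.*

*(c) $\Psi_S^*-\sum_{j\in F}\Delta\Psi_j\approx\Psi^*_{S\setminus F}$.*

*Statements (b) and (c) remain true after both sides take a bounded number of further SGD steps on the same fixed batches from the domains.*

**Remark 1 (Generalization).** Suppose the data are random and independent of the initialization. Let $\mathcal R_i$ be the risk on any test distribution in domain $i$, for a bounded Lipschitz loss. Conditioning on the data and applying (ii) gives, for each pair above,

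$$\frac1K\sum_i\mathbb E\,|\mathcal R_i(\Psi)-\mathcal R_i(\Psi')|\le C\varepsilon\log^C(2+1/\varepsilon).$$

Any prescribed accuracy is therefore reached when $K\le cn$ and $\alpha_i\le c$, for a constant $c>0$.

**Remark 2 (Unlearning).** Statement (c) holds on the forgotten domains as well as the retained ones. It is stronger than a large loss on the forgotten task. Over a bounded number of steps, the edited model also relearns that task as the retrained model does. The statement concerns predictions, not indistinguishability of the weights.

### 3.4 Are the conditions necessary, and is linear capacity optimal?

Both questions are answered by simple *fact tasks*. Let $P=1$, and let $e_0,\dots,e_K,y_1,\dots,y_K$ be orthonormal. Fix $\omega>0$ and $\theta\in[0,1)$. Fact $k$ has input

$$x_k=\omega\big(\sqrt\theta\,e_0+\sqrt{1-\theta}\,e_k\big),$$

output token $y_k$, logit $f_k(\Psi)$ and loss $\log(1+e^{-f_k})$. The base model $\Psi^{(0)}$ has independent $\mathcal N(0,1/n)$ entries. Fine-tuning is one gradient step of size $\eta$ on the last block's $W_3$.

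**Theorem 2 (Mean features bound the capacity).** *Fix any depth, a nonconstant $\chi$, and $\eta>0$.*

*(i) As $n\to\infty$, $f_k(\Psi^{(0)})\to0$ and $f_k(\Psi_k^*)\to\gamma$ in probability, where $\gamma\in(0,1)$ and $\gamma\to1$ as $\eta\to\infty$.*

*(ii) Let $\mu(s)$ be the mean of $\chi$ under $\mathcal N(0,sI_2)$. Suppose that $\theta>0$, or that the MLP is uncentered and $\mu\not\equiv0$ on $(0,\infty)$. Then there are $\omega$ and $K_0$ such that, for every fixed $K$, with probability tending to one,*
$$\sup_{\lambda\in\mathbb R^K}\ \sum_{k=1}^K f_k\Big(\Psi^{(0)}+\sum_j\lambda_j\Delta\Psi_j\Big)^2\le K_0 .$$

**Remark 3.** In case (ii), at most $4K_0/\gamma^2$ facts keep half of their fine-tuned logit, however wide the model is and however the coefficients are tuned. This applies to uncentered GELU, SiLU and softplus networks even on orthogonal domains. For nonconstant $\chi(a,b)=\phi(a)$, we have $\mu\equiv0$ exactly when $\phi$ is odd. So, without centering, Corollary 1 holds for all admissible tasks if and only if $\phi$ is odd. The case $\theta>0$ shows that (2) cannot be dropped, although $\alpha_i\le\sqrt\theta$ may be arbitrarily small.

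**Theorem 3 (Converse for every merging method).** *Let $\theta=0$ and let $K$ be arbitrary. With probability at least $1-Ce^{-n}$, every model with the embedding $E$ of $\Psi^{(0)}$ and backbone matrices of norm at most $Kn$ satisfies*
$$\frac1K\sum_kf_k(\Psi)\le C\sqrt{\frac{n\log(Kn)}{K}}.$$

**Remark 4.** Take a centered model and $\eta$ large. By Corollary 1, plain addition keeps a logit near one on almost all of $cn$ facts. By Theorem 3, no backbone of polynomially bounded norm does this for $Cn\log n$ facts, even one trained on all the data. For these tasks, plain addition is optimal up to a logarithm.

### 3.5 Can task vectors be made additive for any pre-trained model?

Theorem 2 shows that ordinary fine-tuning cannot give such a guarantee once tokens are shared. We therefore change the update.

Let the backbone be *any* fixed collection of matrices of norm at most $C$. Let $\Pi=I$, and let $\chi$ have bounded first and second derivatives, as GELU does. Each embedded input or output token of task $k$ has the form $e+Z_kx$, with fixed $e\in\mathbb R^n$ and $x\in\mathbb R^d$ of norm at most $C$. The matrices $Z_k$ are independent with $\mathcal N(0,1/n)$ entries. Thus $x=0$ gives a pre-trained token that all tasks may share. The case $e=0$ gives a newly initialized token, such as an entity name or a task tag. Embeddings are frozen.

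**Definition 4 (Twin fine-tuning).** Task $k$ draws an independent copy $Z_k'$ of $Z_k$. At each of $T$ steps it backpropagates its batch twice, once with each matrix. Whenever a backward signal $\delta$ enters an MLP, the entries of $\sqrt n\,W_3^\top\delta$ are clipped to $[-C,C]$. For each backbone matrix $W$, the two passes give $\sum_a\delta_au_a^\top$ and $\sum_a\delta_a'u_a'^\top$, where $a$ runs over the uses of $W$. Set

$$g_\pm=\tfrac12\sum_a(\delta_a\pm\delta'_a)(u_a\pm u_a')^\top,\qquad W\leftarrow W-\eta\,g_-,\qquad 0\le\eta\le C.$$

The clipped gradient of the sum of the two losses is $g=g_++g_-$. The rule needs no information about other tasks.

**Theorem 4 (Additivity for arbitrary backbones).** *Let $K\le n$ and $|\lambda_j|\le C$, and let $\Psi=\Psi^{(0)}+\sum_j\lambda_j\Delta\Psi_j$ use twin task vectors.*

*(i) For every fixed prompt $X$ of task $i$,*
$$\mathbb E\min\big\{1,\|f(X;\Psi)-f(X;\Psi^{(0)}+\lambda_i\Delta\Psi_i)\|^2\big\}\le CK/n.$$
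*If $X$ has only pre-trained tokens, the same bound holds between $\Psi$ and $\Psi^{(0)}$.*

*(ii) At every step, $\mathbb E\min\{1,|\langle g,g_-\rangle-\|g_-\|_F^2|\}\le C/n$.*

*(iii) On the fact tasks, for any $\theta\in[0,1)$ and nonconstant $\chi$, one twin step on the last $W_3$ gives a positive limiting logit. It tends to $1/\sqrt2$ as $\eta\to\infty$.*

**Remark 5.** Part (ii) says that the rule discards a component of the clipped gradient that is asymptotically orthogonal to the one it keeps. Parts (i) and (iii) restore linear capacity on the uncentered instances of Theorem 2 with such activations. We do not claim that twin fine-tuning is always as accurate as ordinary fine-tuning. It learns only through features that depend on the task's own tokens.

### 3.6 Proof Sketch and Technical Novelty

**Lemma 1 (informal).** *Place corresponding vectors of the $K$ domains in the columns of one matrix, and clip rare large entries. Under Assumption 1, throughout training:*

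*(A) every such matrix has bounded operator norm, even for $K=n$;*

*(B) given the initial backbone, every vector of a solo run has a mean of norm $O(n^{-1/2})$.*

For (A), symmetry makes the mean of each matrix zero. Bounded operator norms at earlier steps make the next matrix a Lipschitz function of the initialization. Gaussian concentration then bounds its operator norm, which closes an induction.

Symmetry alone does not give (B) under (A1), because fixing the backbone breaks it. We apply (A) to $n$ independent copies of one domain on the same backbone. A conditional mean much larger than $n^{-1/2}$ would create a large singular value.

Given (A) and (B), we cut domain $i$ off from the others. The overlaps discarded by the cut have total size $\alpha_i+\sqrt{K/n}$, and the computation is stable to this perturbation.

**Technical Novelty.** The proof does not identify the learned features or solve the training dynamics, which is why it applies to arbitrary tasks and depths. Clipping is removed by summing over dyadic levels. This avoids any power of $\log n$ in Theorem 1(ii) and gives capacity $cn$.

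## 4 Conclusions

For weakly correlated domains and centered MLPs, task arithmetic in deep feature-learning Transformers reproduces joint training and retraining, with nearly optimal capacity. Mean features can destroy this property, and twin fine-tuning restores additivity by cancelling them.

Several questions remain open. We do not cover training lengths that grow with the width, adaptive optimizers, or trainable normalization gains. Uncentered SwiGLU on orthogonal domains falls under neither Theorem 1 nor Theorem 2. We also do not explain how long pre-training might itself separate domains that share a vocabulary.

## References

- A. Agazzi, E. Mosig García, D. Trevisan. Quantitative Gaussian-process limits of tensor programs. arXiv:2607.06290, 2026.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- G. Ilharco et al. Editing models with task arithmetic. ICLR, 2023.
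- H. Li, Y. Zhang, S. Zhang, P.-Y. Chen, S. Liu, M. Wang. When is task vector provably effective for model editing? A generalization analysis of nonlinear Transformers. ICLR, 2025.
- Y. Li et al. When shared knowledge hurts: Spectral over-accumulation in model merging. arXiv:2602.05536, 2026.
- S. Liu et al. Understanding and enforcing weight disentanglement in task arithmetic. arXiv:2604.17078, 2026.
- C. Louart, Z. Liao, R. Couillet. A random matrix approach to neural networks. *Annals of Applied Probability*, 2018.
- S. I. Mirzadeh et al. Wide neural networks forget less catastrophically. ICML, 2022.
- G. Ortiz-Jiménez, A. Favero, P. Frossard. Task arithmetic in the tangent space. NeurIPS, 2023.
- A. Porrello et al. Dataless weight disentanglement in task arithmetic via Kronecker-factored approximate curvature. arXiv:2602.17385, 2026.
- N. Schraudolph. Centering neural network gradient factors. In *Neural Networks: Tricks of the Trade*, 1998.
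- Z. Sun, G. Raskutti. A theoretical framework for LLM fine-tuning using early stopping for non-random initialization. arXiv:2602.13942, 2026.
- H. Taheri, A. Ghosh, A. Mazumdar. On the theory of continual learning with gradient descent for neural networks. arXiv:2510.05573, 2025.
- G. Yang, E. Hu. Tensor Programs IV: Feature learning in infinite-width neural networks. ICML, 2021.
- G. Yang, J. Simon, J. Bernstein. A spectral condition for feature learning. arXiv:2310.17813, 2023.
- H. Yong, J. Huang, X. Hua, L. Zhang. Gradient centralization. ECCV, 2020.
- S. Zeng et al. Task vector bases. arXiv:2502.01015, 2025.
- L. Zhou et al. On task vectors and gradients. arXiv:2508.16082, 2025.

## A Preliminaries of Theory

Let $\xi$ collect all Gaussian entries of the initialization. Lipschitz constants refer to Euclidean and Frobenius norms. For an $n\times K$ matrix $V$, let $v_i$ be its $i$-th column and $V_{-i}$ the matrix of the other columns. In programs, $W_1,W_2,W_3$ stand for $\Pi W_1,\Pi W_2,W_3\Pi$.

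**Lemma 2 (Gaussian concentration).** *Let $\xi$ have independent $\mathcal N(0,1/n)$ entries. A real $\Lambda$-Lipschitz function $F(\xi)$ satisfies*
$$\operatorname{Var}F\le\Lambda^2/n,\qquad \Pr\big(F-\mathbb EF>s\Lambda/\sqrt n\big)\le e^{-s^2/2}\quad(s\ge0).$$
*If $V(\xi)\in\mathbb R^{n\times K}$ is $\Lambda$-Lipschitz with mean zero and $K\le n$, then $\Pr(\|V\|>8\Lambda)\le e^{-n}$.*

**Definition 5 (Program).** A program is a list of $N\le C$ matrices in $\mathbb R^{n\times K}$, called nodes. Each is obtained from earlier nodes $V,V',V''$ by one of the following operations. The matrices $M,M'\in\mathbb R^{d\times K}$, $R\in\mathbb R^{n\times n}$ and diagonal $A\in\mathbb R^{K\times K}$ are fixed and have norm at most $C$.

- (O1) $EM$.
- (O2) $WV$ or $W^\top V$, for an initial backbone matrix $W$.
- (O3) $V+V'$ or $RV$.
- (O4) Multiply each column $v_k$ by a function $\psi_k$ of inner products among the $k$-th columns of earlier nodes. On columns of norm at most $\rho$, for every $\rho\ge1$, the function $\psi_k$ is bounded by $C\rho^C$ and is $C\rho^C$-Lipschitz.
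- (O5) $n^{-1/2}\Pi\,\zeta(\sqrt nV,\sqrt nV',\sqrt nV'')$, where $\zeta(a,b,c)$ is $\chi(a,b)$, $c\,\partial_1\chi(a,b)$ or $c\,\partial_2\chi(a,b)$, applied entrywise.
- (O6) $VA\,(V'^\top V'')$.
- (O7) $VA\,(M^\top M')$.

Each node is either *inner*, meaning that its rows are indexed by MLP neurons, or *outer*. The matrices $W_1,W_2,W_3^\top$ send outer nodes to inner nodes, and their transposes do the reverse. Operation (O1), the matrices $R$ and the other backbone matrices involve only outer nodes. Operation (O5) involves only inner nodes. Sums and inner products combine nodes of the same class. The results of (O4), (O6) and (O7) have the class of $V$.

**Lemma 3.** *Every protocol is computed by a program whose $k$-th columns include all forward and backward vectors of domain $k$. The $k$-th column of each $M$ is a token of domain $k$.*

Only (O6) and (O7) mix columns. To **cut** a program along a partition of $[K]$, replace $V'^\top V''$ and $M^\top M'$ in these operations by their block-diagonal parts. Taking the block-diagonal part increases neither the operator norm nor the Frobenius norm. If $\{i\}$ is a block, column $i$ computes the solo run of domain $i$.

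Fix a large constant $C_0$. For a level $\tau\ge1$, define

$$\Lambda_0=C_0,\qquad\rho_m=8\tau\Lambda_{m-1},\qquad\Lambda_m=\rho_m^{C_0},\qquad \Lambda=\Lambda_N\le C\tau^C.$$

The **clipped** program clips the arguments of $\zeta$ to $[-\rho_m,\rho_m]$ whenever node $m$ uses (O5).

The **truncated** program is clipped in the same way. In addition, it first replaces every node $V$ entering operation $m$ by $[V]_{\rho_m}$, and every backbone matrix by $[W]_{C_0}$. Here $[V]_\rho$ caps the singular values at $\rho$. It is the Frobenius projection onto a convex set, so it is 1-Lipschitz.

**Lemma 4.** *Let Assumption 1 hold and $K\le n$. There is $C_0$, depending only on the bounds in Assumption 1 and Definition 5, such that every program, cut or uncut, satisfies the following at every level $\tau\ge1$.*

*(a) The truncated node $V_m$ is a $\Lambda_m$-Lipschitz function of $\xi$. If $O_m$ is the truncated operation and $V_1',\dots,V_N'$ are any matrices, then*
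$$\max_m\|V_m-V_m'\|_F\le C\tau^C\max_m\|O_m(V'_1,\dots,V'_{m-1})-V'_m\|_F. \tag{4}$$

*(b) Every truncated node has mean zero.*

*(c) With probability at least $1-Ce^{-n}$ the program is* regular*: $\|V_m\|\le8\Lambda_m$ for all $m$, no singular value is capped, and the clipped and truncated programs coincide.*

*(d) The expected number of clipped entries on the regular event is at most $CnKe^{-\tau^2}$.*

**Lemma 5 (Overlaps).** *Cut the program of a protocol into $\{i\}$ and its complement, and clip it at level $\tau$. For $s\ge0$, with probability at least $1-Ce^{-s^2/2}-Ce^{-n/2}$, all nodes $U,V$ satisfy*
$$\|U_{-i}^\top v_i\|\le C\tau^C\Big(\alpha_i+\frac{\sqrt K+s}{\sqrt n}\Big).$$

## B Proof of Main Theorems and Corollaries

### B.1 Proof of Theorem 1

Let $V$ be a node of the protocol and $\widehat V$ the corresponding node of the program cut into singletons. The columns of $\widehat V$ belong to the solo runs. A superscript $\tau$ denotes clipping at level $\tau$.

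*Step 1: decoupling at a fixed level.* Apply (4) to the uncut program, taking for $V'_m$ the nodes of the program in Lemma 5. When both programs are regular, the right side of (4) comes only from (O6) and (O7).

The cut removes the off-diagonal entries in row $i$ and column $i$ of a $K\times K$ matrix. At (O6), in the notation of Definition 5, the residual is therefore at most

$$C\Lambda\big(\|V_{-i}'^\top v_i''\|+\|V_{-i}''^\top v_i'\|\big),$$

which Lemma 5 controls. At (O7), a token $x$ of domain $i$ satisfies $\|M_{-i}^\top x\|=\|M_{-i}^\top\Gamma_{-i}x\|\le C\alpha_i$, so the residual is at most $C\Lambda\alpha_i$.

Column $i$ of the cut program is $\widehat v_i^{\,\tau}$. Hence, with probability at least $1-Ce^{-s^2/2}-Ce^{-n/2}$, every node satisfies

$$\|v_i^\tau-\widehat v_i^{\,\tau}\|\le C\tau^C\Big(\alpha_i+\frac{\sqrt K+s}{\sqrt n}\Big). \tag{5}$$

Logits are inner products of columns. To pass to them we use the following inequality, valid when $\|a'\|,\|b'\|\le8\Lambda$:

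$$\min\{1,|\langle a,b\rangle-\langle a',b'\rangle|\}\le(16\Lambda+1)\min\{1,\|a-a'\|+\|b-b'\|\}. \tag{6}$$

*Step 2: proof of (i).* Take $\tau=s=5\sqrt{\log n}$. By Lemma 4(c,d), outside an event of probability $Cn^{-10}$, the uncut and fully cut programs are regular and clip no entry. Then $V^\tau=V$ and $\widehat V^\tau=\widehat V$. A union bound over $i$ in (5), followed by (6), proves (i).

*Step 3: proof of (ii).* We may assume $\varepsilon\le1$. Put $\tau_0=2\sqrt{\log(2+1/\varepsilon)}$ and $\tau_j=2^j\tau_0$. Let $J$ be the first index with $\tau_J\ge5\sqrt{\log n}$.

Let $\Omega$ be the event that the uncut and fully cut programs are regular at levels $\tau_0,\dots,\tau_J$ and clip no entry at level $\tau_J$. By Lemma 4, $\Pr(\Omega^c)\le Cn^{-10}$.

Let $\tau=\tau_j$ with $j<J$. Apply (4) at level $2\tau$, taking for $V'_m$ the nodes at level $\tau$. On $\Omega$ the singular value caps at level $2\tau$ do not affect these nodes, so residuals arise only at (O5). Before multiplication by $\Pi$, a residual entry is nonzero only if one of its arguments was clipped at level $\tau$. Its size is at most $C\tau^C/\sqrt n$, because both evaluations of $\zeta$ have arguments bounded by $C\tau^C$. Lemma 4(d) gives

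$$\mathbb E\big[\mathbf 1_\Omega\|V^{2\tau}-V^\tau\|_F^2\big]\le CK\tau^Ce^{-\tau^2}.$$

On $\Omega$ we have $V=V^{\tau_J}$. By the triangle inequality in $L^2$,

$$\Big(\tfrac1K\mathbb E\big[\mathbf 1_\Omega\|V-V^{\tau_0}\|_F^2\big]\Big)^{1/2}\le C\sum_{j\ge0}\tau_j^Ce^{-\tau_j^2/2}\le Ce^{-\tau_0^2/4}\le C\varepsilon. \tag{7}$$

The same bound holds for $\widehat V$. Integrating the tail bound (5) gives

$$\mathbb E\min\{1,\|v_i^{\tau_0}-\widehat v_i^{\,\tau_0}\|^2\}\le C\tau_0^C(\alpha_i^2+K/n)+Ce^{-n/2}. \tag{8}$$

On $\Omega$, apply (6) at level $\tau_0$ to the three comparisons in the chain $v_i,\ v_i^{\tau_0},\ \widehat v_i^{\,\tau_0},\ \widehat v_i$. Square, average over $i$, and use (7) and (8). Since $\varepsilon^2\ge1/n$, the terms $\Pr(\Omega^c)$ and $e^{-n/2}$ are absorbed. The result is $\frac1K\sum_i\mathbb E\,\mathrm{err}_i^2\le C\tau_0^C\varepsilon^2$. ∎

### B.2 Proof of Corollary 1

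Use one protocol with separate groups of rounds for pre-training, individual fine-tuning, joint fine-tuning on $S$, joint fine-tuning on $S\setminus F$, and evaluation of each model. Every model involved has the form (3).

In the solo run of domain $i$, all task vectors except $\Delta\Psi_i$ vanish, and $\Psi_S^*=\Psi^{(0)}+\mathbf 1\{i\in S\}\Delta\Psi_i$. The same formula holds for $S\setminus F$. The two sides of each statement are therefore equal in the solo run, and they remain equal after identical further steps. Apply Theorem 1 to both sides and use the triangle inequality. ∎

### B.3 Proof of Theorem 2

Fix $K$ and let $n\to\infty$. All limits are in probability, and $o(1)$ terms are uniform in $\lambda$.

*The initial forward pass.* Suppose the residual vectors entering a sublayer satisfy $\|h_k\|^2\to q$ and $\langle h_j,h_k\rangle\to q'$ for $j\neq k$, with $0\le q'<q$. At the input, $q=\omega^2$ and $q'=\theta\omega^2$. Put $s=q/(q+\nu)$.

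Each matrix is independent of the vectors it multiplies, so the law of large numbers applies conditionally on them. In particular, the output of a sublayer is asymptotically orthogonal to the incoming residual vectors. Since $P=1$, attention adds $W_OW_Vz_k$. It increases $(q,q')$ by $(s,\,sq'/q)$.

For an MLP, let $\kappa_l\ge0$ be the squared norm of the degree-$l$ Hermite component of $\chi(\sqrt s\,\cdot)$. Centering shifts the arguments of $\chi$ by $o(1)$ and removes the mean of its output. By Mehler's formula,

$$\|\Pi u_k\|^2\to Q=\sum_l\kappa_l,\qquad\langle\Pi u_j,\Pi u_k\rangle\to Q'=\sum_l\kappa_l\,(q'/q)^l.$$

The sums start at $l=0$ without centering and at $l=1$ with it. Since $\chi$ is nonconstant, $0\le Q'<Q$. The MLP increases $(q,q')$ by $(Q,Q')$, so the induction continues.

From now on, $s,Q,Q'$ refer to the last MLP, and $h_k,q$ to the final residual vectors.

*Under the hypotheses of (ii), $Q'>0$.* If $\theta>0$, then $q'>0$ in every sublayer, so $Q'>0$ for every $\omega$. In the other case $Q'\ge\kappa_0=\mu(s)^2$. The function $\mu$ is real analytic on $(0,\infty)$, so its zeros there are isolated. The value $s$ is continuous in $\omega$, is less than one, and tends to one as $\omega\to\infty$. Its range therefore contains an interval, and some $\omega$ gives $\mu(s)\ne0$.

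*The merged model.* The vectors $w_k=Ey_k$ are independent of the forward pass. They are asymptotically orthonormal and orthogonal to all $h_j$. Thus $f_k(\Psi^{(0)})\to0$, and the derivative of the loss tends to $-1/2$. The Jacobian of $\mathrm{RMS}$ at $h$ is

$$\frac{I}{(\|h\|^2+\nu)^{1/2}}-\frac{hh^\top}{(\|h\|^2+\nu)^{3/2}}. \tag{9}$$

Hence the task vector is $(\beta w_k+o(1))(\Pi u_k)^\top$, where $\beta=\eta/(2\sqrt{q+\nu})$. On input $k$, the final residual vector of the merged model is

$$h_k+\beta\Big(Q\lambda_kw_k+Q'\sum_{j\ne k}\lambda_jw_j\Big)+o(1)\|\lambda\|.$$

Its logit is therefore

$$f_k=\frac{\beta Q\lambda_k+o(1)(1+\|\lambda\|)}{\big(q+\nu+\beta^2Q^2\lambda_k^2+\beta^2Q'^2\sum_{j\ne k}\lambda_j^2+o(1)(1+\|\lambda\|^2)\big)^{1/2}}.$$

Taking $\lambda$ to be the $k$-th unit vector gives (i), with $\gamma=\beta Q/\sqrt{q+\nu+\beta^2Q^2}$.

If $Q'>0$, the squared denominator is at least $(1-o(1))(q+\nu+\beta^2Q'^2\|\lambda\|^2)$. Summing over $k$ gives $\sum_kf_k^2\le(Q/Q')^2+o(1)$. This proves (ii) with $K_0=(Q/Q')^2+1$.

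For Remark 3, let $\phi_{\rm e}$ be the even part of $\phi$. Up to a positive factor, $\mu(s)$ is the Laplace transform of $\phi_{\rm e}(\sqrt t)/\sqrt t$ at $1/(2s)$. It vanishes identically exactly when $\phi_{\rm e}=0$. ∎

### B.4 Proof of Theorem 3

Condition on the input embeddings $Ex_k$. For a backbone $\mathcal W$, let $z_k(\mathcal W)$ be the final normalized vector on input $k$. Then $\|z_k\|\le1$ and $f_k=\langle w_k,z_k(\mathcal W)\rangle$, where the $w_k=Ey_k$ are independent $\mathcal N(0,I/n)$.

Every sublayer receives a vector of norm at most one, $\mathrm{RMS}$ is Lipschitz, and $\nabla\chi$ grows polynomially. So $z_k$ is $(Kn)^C$-Lipschitz on the set of allowed backbones. This set lies in dimension $7Ln^2$. It therefore has a net of size at most $\exp(Cn^2\log(Kn))$ that approximates all the $z_k$ simultaneously within $1/(Kn)$.

At a fixed net point, $\frac1K\sum_k\langle w_k,z_k\rangle$ is a centered Gaussian of variance at most $1/(Kn)$. By a union bound, with probability at least $1-e^{-n}$ it is at most $C\sqrt{n\log(Kn)/K}$ on the whole net.

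By Lemma 2, $\frac1K\sum_k\|w_k\|\le3$ with probability at least $1-e^{-n}$. The approximation then costs at most $3/(Kn)$, which is absorbed. Replacing the norm bound $Kn$ by any fixed power of it changes only $C$. ∎

### B.5 Proof of Theorem 4

Project every embedded token onto a ball of large constant radius. This changes a given task's tokens with probability at most $Ce^{-n}$, which does not affect the claimed bounds.

By induction, every vector computed by task $j$ is then bounded by $C$ and is a $C$-Lipschitz function of $(Z_j,Z'_j)$. Indeed, the current weights are fixed bounded matrices plus boundedly many outer products of earlier vectors. Normalization, attention, their derivatives and the loss gradient are Lipschitz on bounded sets. The entrywise maps $\chi(a,b)$ and $\mathrm{clip}(c)\,\partial_r\chi(a,b)$ are globally Lipschitz.

Exchanging $Z_j$ and $Z'_j$ leaves $g_-$ unchanged. By induction it leaves all weights unchanged and exchanges primed and unprimed vectors. Thus the differences $\tilde\delta_j=\delta-\delta'$ and $\tilde u_j=u-u'$ have mean zero. They are independent across tasks.

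(i) For each backbone matrix, the interference $S=\sum_{j\ne i}\lambda_j\Delta W_j$ is a sum of at most $C$ terms $\sum_{j\ne i}c_j\tilde\delta_j\tilde u_j^\top$, with fixed $|c_j|\le C$. Apply Lemma 2 to the matrices with columns $\tilde\delta_j$ and $\tilde u_j$. This gives $\|S\|\le C$ with probability at least $1-Ce^{-n}$.

For fixed unit vectors $v,w$, Lemma 2 also gives $\mathbb E\langle\tilde u_j,v\rangle^2\le C/n$ and $\mathbb E\langle\tilde\delta_j,w\rangle^2\le C/n$. Using Cauchy–Schwarz and maximizing over $w$,

$$\big\|\mathbb E[\tilde\delta_j\langle\tilde u_j,v\rangle]\big\|\le C/n,\qquad\mathbb E\|\tilde\delta_j\langle\tilde u_j,v\rangle\|^2\le C/n.$$

By independence across tasks, $\mathbb E\|Sv\|^2\le CK/n+CK^2/n^2\le CK/n$.

The forward vectors of $\Psi^{(0)}+\lambda_i\Delta\Psi_i$ on $X$ are bounded and independent of $S$, so this bound applies to them. Let $W$ be a matrix of that model, $v$ its input, and $v^+$ the corresponding input in $\Psi$. Then

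$$(W+S)v^+-Wv=(W+S)(v^+-v)+Sv.$$

When every $\|S\|\le C$, induction through the forward pass bounds the logit difference by $C\sum\|Sv\|$. The sum runs over the boundedly many matrix products. This proves the first claim. For a prompt of pre-trained tokens, use the forward vectors of $\Psi^{(0)}$ and let $S$ include all tasks.

(ii) We have

$$\langle g,g_-\rangle-\|g_-\|_F^2=\tfrac14\sum_{a,b}\langle\delta_a+\delta_a',\delta_b-\delta_b'\rangle\,\langle u_a+u_a',u_b-u_b'\rangle.$$

Each factor is $C$-Lipschitz and changes sign under the exchange. It therefore has mean zero and variance at most $C/n$. Apply Cauchy–Schwarz.

(iii) A fact and its twin are distributed as two facts in Appendix B.3, and clipping does not affect the gradient of the last $W_3$. The twin step adds $b(w-w')+o(1)$ to the final residual vector, where $b=\beta(Q-Q')/2>0$. The logit tends to $b/\sqrt{q+\nu+2b^2}$, as required. Part (i) applies to these tasks after conditioning on the backbone and on $Ee_0$, whose norms are bounded with probability at least $1-Ce^{-n}$. ∎

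## C Proof of Key Lemmas

### C.1 Proof of Lemma 2

The scalar bounds are the Gaussian Poincaré and concentration inequalities (Boucheron et al., 2013, Theorems 3.20 and 5.6).

Take $1/4$-nets of the unit spheres of $\mathbb R^n$ and $\mathbb R^K$, each of size at most $9^n$. Then $\|V\|\le2\max x^\top Vy$ over the nets. Each $x^\top Vy$ has mean zero and is $\Lambda$-Lipschitz, so it exceeds $4\Lambda$ with probability at most $e^{-8n}$. Finally, $81^ne^{-8n}\le e^{-n}$. ∎

### C.2 Proof of Lemma 3

Place corresponding vectors of the $K$ domains in the columns of one matrix. A token matrix $M$ satisfies $MM^\top\preceq C\sum_k\Gamma_k$, so $\|M\|\le C$ by (2).

First consider the operations other than multiplication by the current weights. Normalization and its Jacobian (9) use (O3) and (O4). The attention weights, the derivatives of the loss in the logits, and the backward signals of the attention scores are functions of inner products of outer vectors. They satisfy the bounds required in (O4). Attention and its backward pass combine these scalars with $J_a$, $R^a_{sp}$ and their transposes. The MLP nonlinearity and its backward pass are the three forms of (O5).

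The gradient of a backbone matrix is a sum of boundedly many terms $\delta_ku_k^\top$, where $\delta_k$ and $u_k$ are columns of nodes $D$ and $U$. For the MLP matrices, the inner factor includes the projection $\Pi$ of (O5).

By (3), multiplying each column $v_k$ by the current matrix of domain $k$ gives $WV$ minus boundedly many terms of the forms

$$D\operatorname{diag}(a_{t,s,\cdot})\,U^\top V\qquad\text{and}\qquad\big(b_{t,s,k}\langle u_k,v_k\rangle\,\delta_k\big)_{k\le K}.$$

These are (O6) and (O4). For the transpose, exchange $D$ and $U$. For the embedding, $U$ and $V$ are replaced by token matrices, which gives (O1), (O7) and (O4). Every step respects the two classes of nodes, and the number of nodes does not depend on $n$, $K$ or $d$. ∎

### C.3 Proof of Lemma 4

(a) Take $C_0\ge8$, and at least the norm bound in (A2). After capping, every node and backbone matrix entering operation $m$ has norm at most $\rho_m$.

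Operations (O1)–(O3), (O6) and (O7) are sums or products, possibly with a block-diagonal projection. We control them by $\|AB\|_F\le\|A\|\|B\|_F$ and its transposed form. Operation (O4) acts separately on columns of norm at most $\rho_m$. In (O5), the clipped function $\zeta$ is $C\rho_m^C$-Lipschitz, and the factors $\sqrt n$ and $n^{-1/2}$ cancel.

So $O_m$ is $\rho_m^{C_1}$-Lipschitz jointly in its arguments and $\xi$, with $C_1$ independent of $C_0$ and $\tau$. By induction, $V_m$ has Lipschitz constant at most

$$\rho_m^{C_1}(1+N\Lambda_{m-1})\le\rho_m^{C_0},$$

provided $C_0\ge C_1+N+1$. Inequality (4) follows by induction from

$$\|V_m-V_m'\|_F\le\rho_m^{C_1}\sum_{l<m}\|V_l-V_l'\|_F+\|O_m(V'_1,\dots,V'_{m-1})-V_m'\|_F.$$

(b) Capping singular values commutes with multiplication by orthogonal matrices and preserves column spaces. Clipping commutes with negation and with row permutations.

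Under (A2), replace $E$ by $-E$. All three functions $\zeta$ are odd. By induction every node changes sign, while inner products are unchanged. The law of $\xi$ is unchanged, so all means vanish.

Under (A1), let $\sigma$ be any permutation matrix. In every block make the substitution

$$E\to-E,\qquad W_1\to-\sigma W_1,\qquad W_2\to-\sigma W_2,\qquad W_3\to-W_3\sigma^\top.$$

It preserves the law of the initialization, since $\sigma$ commutes with $\Pi$. By induction over (O1)–(O7), every outer node changes sign, every inner node is multiplied by $\sigma$, and all inner products used are unchanged.

Outer nodes therefore have mean zero. The mean of each column of an inner node is invariant under permutations, so it is a multiple of $\mathbf 1$. Inner nodes are created by $W_1,W_2,W_3^\top$ or (O5), all of which have range in $\mathbf 1^\perp$, and the remaining operations keep them in that subspace. Their means are thus zero as well.

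(c) Apply Lemma 2 to each truncated node and each Gaussian backbone matrix. With probability at least $1-Ce^{-n}$, all backbone norms are at most $C_0$, and $\|V_m\|\le8\Lambda_m\le\rho_l$ whenever $l>m$. No cap is then active, and the two programs agree by induction.

(d) An entry of a truncated node entering operation $m$ has mean zero and is $\Lambda_{m-1}$-Lipschitz. By Lemma 2, its absolute value exceeds $\rho_m/\sqrt n$ with probability at most $2e^{-32\tau^2}$. There are at most $CnK$ such entries. ∎

### C.4 Proof of Lemma 5

Let $\mathcal W$ denote the initial backbone.

*Removing the correlated part of the tokens.* Column $i$ is computed by a clipped program with one column. Outside an event of probability $Ce^{-n}$, it agrees with its truncated version.

In that truncated program, replace each token $x$ in (O1) by $(I-\Gamma_{-i})x$ and leave everything else unchanged. Let $v^\perp$ be the node corresponding to $v_i$. The result of each (O1) changes by $E\Gamma_{-i}x$, whose norm is at most $C\alpha_i$ with probability at least $1-e^{-n}$. By (4), outside an event of probability $Ce^{-n}$,

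$$\|v_i-v^\perp\|\le C\tau^C\alpha_i. \tag{10}$$

*The conditional mean.* Let $\bar v=\mathbb E[v^\perp\mid\mathcal W]$. Form a program with $n$ columns, each a copy of the program for $v^\perp$. Place the tokens of the copies in mutually orthogonal subspaces of $\mathbb R^{nd}$, and cut the program into singletons. It obeys the same bounds in Definition 5, so Lemma 4 applies with the same thresholds.

Let $v^{(1)},\dots,v^{(n)}$ be the nodes of the $n$ separate truncated one-column programs. Given $\mathcal W$, they are independent copies of $v^\perp$. Outside an event of probability $Cne^{-n}$, these programs and the $n$-column program are all regular. The $v^{(r)}$ are then the columns of a matrix of norm at most $8\Lambda$, so

$$\Big\|\frac1n\sum_rv^{(r)}\Big\|\le\frac{8\Lambda}{\sqrt n}. \tag{11}$$

Given $\mathcal W$, each coordinate of $v^\perp$ has variance at most $\Lambda^2/n$ by Lemma 2. The average in (11) therefore has mean squared distance at most $\Lambda^2/n$ from $\bar v$. It lies within $2\Lambda/\sqrt n$ of $\bar v$ with conditional probability at least $3/4$.

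Thus, whenever $\|\bar v\|>10\Lambda/\sqrt n$, inequality (11) fails with conditional probability at least $3/4$. It follows that

$$\Pr\big(\|\bar v\|>10\Lambda/\sqrt n\big)\le Cne^{-n}\le Ce^{-n/2}. \tag{12}$$

*The fluctuation.* Because of the cut, $U_{-i}$ is a function of $(\mathcal W,E\Gamma_{-i})$. By Lemma 4(c), $\|U_{-i}\|\le8\Lambda$ outside an event of probability $Ce^{-n}$. Condition on $(\mathcal W,E\Gamma_{-i})$ with this bound holding.

The vector $v^\perp$ depends on $E$ only through $E(I-\Gamma_{-i})$, which is independent of the conditioning. It is therefore distributed as a $\Lambda$-Lipschitz function of a fresh Gaussian matrix, and its conditional mean is $\bar v$. By Lemma 2, applied to each column of $U_{-i}$,

$$\mathbb E\|U_{-i}^\top(v^\perp-\bar v)\|^2\le\|U_{-i}\|_F^2\,\Lambda^2/n\le64\Lambda^4K/n.$$

The norm on the left is $8\Lambda^2$-Lipschitz. Hence, with conditional probability at least $1-e^{-s^2/2}$,

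$$\|U_{-i}^\top(v^\perp-\bar v)\|\le8\Lambda^2\,\frac{\sqrt K+s}{\sqrt n}. \tag{13}$$

Write $v_i=(v_i-v^\perp)+\bar v+(v^\perp-\bar v)$ and combine (10), (12) and (13), using $\Lambda\le C\tau^C$. A union bound over the $N^2$ pairs of nodes completes the proof. ∎
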